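\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\Yn}{Y^{(n)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{\sf On Theory for BART in Growing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tree ensembles are often used when many predictors matter at once. The theory of Bayesian Additive Regression Trees (BART) has not reached this situation. Ro\v{c}kov\'a and Saha proved near-minimax posterior concentration around H\"older functions of $p\lesssim\log^{1/2}n$ predictors, and later rates, in the absence of sparse or additive structure, stop tending to zero when $p$ is of order $\log n$. We analyze their Galton-Watson prior with constants that depend neither on $p$ nor on the number of trees $T$. For uniform and related random designs, and for a choice of $T$ that depends only on $n$ and $p$, the posterior is consistent whenever $p=n^{o(1)}$. No procedure can go further. The posterior adapts to any smoothness $\nu\le1$, and once $p\gtrsim\log\log n$ its rate is minimax with no logarithmic loss. A large ensemble is necessary. With $T$ fixed, consistency holds exactly when $p=o(\log n)$. For $\log^3n\le p\le n$ and every $T\le n^{1/4}$, the worst-case rate is exactly $\min\{1,\log p/\log(\e T)\}^{\nu/2}$. For fixed designs, we improve the earlier rate and remove all regularity conditions.
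\end{abstract}

\section{Bayesian Machine Learning with Many Predictors}

Flexible Bayesian learners are routinely applied to data in which each of many predictors carries a little signal. Their frequentist theory mostly concerns problems where only a few predictors act together. This paper studies the first kind of problem for BART \citep{chipman2010}, which models a regression function as a sum of $T$ trees. We ask how many interacting predictors BART can handle, and how many trees it needs to do so.

Posterior concentration for Bayesian forests was established by \citet{rp2020} and, for soft trees and fractional posteriors, by \citet{linero2018}. \citet{rs2019}, henceforth RS19, treated the branching process prior of BART with a geometrically decaying split probability. Their Theorem 7.1 gives the rate $n^{-\nu/(2\nu+p)}\log^{1/2}n$ for $\nu$-H\"older functions, $0<\nu\le1$, when $T$ is fixed, the design is regular and $p\lesssim\log^{1/2}n$. \citet{jeong2023} extended this to sparse, anisotropic and discontinuous functions and to random designs. For a general H\"older function of all $p$ predictors, each of these rates is at least $n^{-\nu/(2\nu+p)}$, and so says nothing when $p\gtrsim\log n$. Guarantees for trees in higher dimension rest on further structure, such as additivity \citep{klusowski2024}. \citet{mccartan2026} let $T$ grow and obtain fast rates for ridge regression on random trees, but in fixed dimension and for functions with mixed derivatives.

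The barrier at $p\asymp\log n$ is not intrinsic to the regression problem. \citet{bizeul2025} showed that, under Gaussian or uniform designs, polynomial estimators learn Lipschitz functions at the minimax rate $(\log p/\log n)^{1/2}$ in the range $p^5\le n\le\e^{c\sqrt p\log p}$. A single axis-aligned tree, in contrast, suffers from the dimension even on additive functions \citep{tan2022}.

We show that a forest crosses the barrier. For uniform and related designs, the posterior of RS19 concentrates at the rate
\begin{equation}\label{eq:rate}
\Big(\frac{\log n}{n}\Big)^{\nu/(2\nu+p)}\Big(\frac{\log(\e+p/\log n)}{\log(\e T)}\Big)^{\nu/2},
\end{equation}
with a constant free of $p$ and $T$. The second factor measures what is gained by adding trees. With $T=\min\{2^p,\lfloor n^{1/4}\rfloor\}$, it extends the range of RS19 from $p\lesssim\log^{1/2}n$ to $p=n^{o(1)}$, and it makes the rate exactly minimax for $p\gtrsim\log\log n$. We also prove lower bounds for the BART posterior itself. They show that the dependence of \eqref{eq:rate} on $T$ is exact when $p\ge\log^3n$.

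Section 2 specifies the model and the prior, and Section 3 gives the minimax benchmarks. Section 4 controls the size of the forest. Section 5 constructs the approximating ensemble, and Section 6 bounds its prior mass. The main results are in Section 7, followed by a discussion in Section 8. Sections 9--11 contain the remaining proofs.

\section{Trees/Forests and Their Priors}

We observe
$$
Y_i=f_0(x_i)+\zeta_i,\qquad x_i\in[0,1]^p,\qquad \zeta_i\overset{iid}{\sim}\mathcal N(0,1),\qquad 1\le i\le n .
$$
A tree partitions $[0,1]^p$ into boxes, its leaves, by recursive splits $\{x_j\le c\}$ versus $\{x_j>c\}$, and assigns a height to each leaf. A \emph{forest} $f$ is a sum of $T$ trees. We write $\mE$ for its ensemble of partitions and $K$ for its total number of leaves.

\subsection{Prior on Partitions}
The $T$ trees are independent. A rule $(j,c)$ is \emph{available} at a node if $c$ is the $j$th coordinate of a design point in the node and both children contain a design point. A node without an available rule is terminal. Any other node at depth $d\ge0$ splits with probability
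\begin{equation}\label{eq:split}
p_{split}(d)=\alpha_0\,\alpha^d,\qquad 0<\alpha_0\le1,\quad 0<\alpha<1,
\end{equation}
as proposed in RS19. The variable and then the cut point are drawn uniformly from those available, so every available rule has probability at least $1/(np)$. We keep $\alpha_0$ and $\alpha$ fixed. Unlike RS19, we do not restrict the prior to ensembles with limited overlap.

\subsection{Prior on Step Heights and Ensemble Size}
Given $\mE$, the heights are independent $\mathcal N(0,1/T)$. The number $T$ is deterministic, except in Corollary \ref{cor:sparse}, where it is uniform on $\{1,\dots,\lfloor n^{1/4}\rfloor\}$. Sections 4 and 6 cover both choices.

Throughout, $A\ge1$ is an arbitrary constant, $p$ and $T$ may depend on $n$, and
$$
p\le n^A,\qquad T\le n^{1/4},\qquad 0<\nu\le1 .
$$
Positive constants $c,C,c_0,\dots$ depend only on $(\alpha_0,\alpha,A)$. All statements are for $n\ge n_0(\alpha_0,\alpha,A)$.

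\section{The Non-parametric Lens in Growing Dimension}

Let $\mH_p^\nu(L,B)$ be the set of functions on $[0,1]^p$ with $\|f\|_\infty\le B$ and $|f(x)-f(y)|\le L\|x-y\|^\nu$, where $\|\cdot\|$ is the Euclidean norm. We write $\|f\|_2$ for the Lebesgue $L^2$ norm. As in RS19, the loss is $\|f\|_n=(n^{-1}\sum_if(x_i)^2)^{1/2}$. The posterior concentrates at rate $\varepsilon_n$ if
$$
\E_{f_0}\Pi\big(\|f-f_0\|_n>M_n\varepsilon_n\mid\Yn\big)\to0\qquad\text{for every }M_n\to\infty .
$$
We consider arbitrary fixed designs and the following random ones.

\begin{definition}[Diffuse design]
A random design, independent of the noise, is diffuse if the average of the laws of $x_1,\dots,x_n$ has a Lebesgue density bounded by $A$.
\end{definition}

The basic example is the \emph{uniform design}, where the $x_i$ are independent and uniform on $[0,1]^p$. In fixed dimension, the uniform design and the least favorable design have the same minimax rate. In growing dimension they do not. Put
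$$
\varepsilon^*_{n,p}=n^{-\nu/(2\nu+p)}\Big(\frac{\log(\e+p/\log n)}{\min\{p,\log n\}}\Big)^{\nu/2},
\qquad
\bar\varepsilon_{n,p}=\min\big\{1,\;p^{\nu/2}n^{-\nu/(2\nu+p)}\big\}.
$$

\begin{proposition}\label{prop:minimax}
(a) Under the uniform design, every estimator $\hat f$, possibly randomized, satisfies
$$
\sup_{f_0\in\mH_p^\nu(1,1)}\P_{f_0}\big(\|\hat f-f_0\|_n\ge c\,\varepsilon^*_{n,p}\big)\ge1/2 .
$$
(b) There is a fixed design for which the same holds with $\bar\varepsilon_{n,p}$ in place of $\varepsilon^*_{n,p}$.
\end{proposition}

A posterior draw is a randomized estimator, so these bounds apply to every posterior. We use them only as benchmarks. For $\nu=1$, integrated loss and the range quoted in Section 1, the rate in (a) is due to \citet{bizeul2025}. The same dependence on dimension governs the approximation numbers of Sobolev embeddings \citep{kuhn2016}. Since we need the empirical norm and all $p$, a proof is included in Section 11.

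\section{Bayesian Forest Regularization}

RS19 bound the size of one tree through a random walk. We need a bound for the whole forest that is uniform in $T$, and we obtain it by counting. The design is fixed and arbitrary in this section.

\begin{lemma}\label{lem:tail}
For $k\ge n^{0.3}$ we have $\Pi(K\ge k)\le\e^{-ck\log n}$.
\end{lemma}

\begin{proof}
Condition on $T$. A forest with $k$ leaves has $k-T$ internal nodes. Listing its nodes in depth-first order and marking the terminal ones determines its shape, so there are at most $4^k$ shapes. Let $D=\lfloor\log_2(k/(2T))\rfloor\ge\frac1{20}\log_2n-2$. At most $T(2^D-1)$ nodes have depth less than $D$. Hence at least $k-T2^D\ge k/2$ internal nodes have depth at least $D$, and by \eqref{eq:split} each shape has probability at most $\alpha^{Dk/2}$. Thus $\Pi(K=k)\le(4\alpha^{D/2})^k\le n^{-c'k}$. Summing over $k$ proves the claim.
\end{proof}

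The next lemma is a Gaussian, finite-sample form of the prior mass argument of \citet{ghosal2007}.

\begin{lemma}\label{lem:general}
Suppose that $n\eta^2\ge n^{0.3}\log n$ and $\Pi(\|f-f_0\|_n\le\eta)\ge\e^{-n\eta^2}$. Then
\begin{equation}\label{eq:general}
\E_{f_0}\Pi\big(\|f-f_0\|_n>C\eta\ \text{ or }\ K>Cn\eta^2/\log n\;\big|\;\Yn\big)\le1/n .
\end{equation}
\end{lemma}

\begin{proof}
Identify functions with their vectors of values in $\R^n$. The likelihood ratio is $\mathrm{LR}(f)=\exp(\langle\zeta,f-f_0\rangle-n\|f-f_0\|_n^2/2)$. Let $\bar h$ be the prior mean of $f-f_0$ given $\|f-f_0\|_n\le\eta$. By Jensen's inequality,
$$
\int\mathrm{LR}\,d\Pi\ge\exp\big(\langle\zeta,\bar h\rangle-3n\eta^2/2\big).
$$
Since $\|\bar h\|_n\le\eta$, this is at least $\e^{-2n\eta^2}$ outside an event of probability $\e^{-n\eta^2/8}$.

Let $k=\lceil C_1n\eta^2/\log n\rceil$. For $C_1$ large, Lemma \ref{lem:tail} gives $\E\int_{K>k}\mathrm{LR}\,d\Pi=\Pi(K>k)\le\e^{-3n\eta^2}$.

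Labeling the nodes of the depth-first list by their rules shows that at most $(np+2)^{2k}\le\e^{C_2n\eta^2}$ ensembles have $K\le k$. For such an $\mE$, let $Z_\mE$ be the length of the projection of $\zeta$ onto the span of $f_0$ and the leaf indicators. This span has dimension at most $k+1$, so $\P(Z_\mE^2>z)\le2^{(k+1)/2}\e^{-z/4}$. Hence $\max_\mE Z_\mE\le C_3\sqrt n\,\eta$ outside an event of probability $\e^{-n\eta^2}$. In that case, every $f$ with $K\le k$ and $\|f-f_0\|_n>4\max\{C_3,1\}\eta$ satisfies
$$
\mathrm{LR}(f)\le\e^{-n\|f-f_0\|_n^2/4}\le\e^{-3n\eta^2}.
$$
The left side of \eqref{eq:general} is therefore at most $4\e^{-n\eta^2/8}\le1/n$.
\end{proof}

\section{Forests as Random Grids}

The approximating ensemble of RS19 is cut out of a single $k$-$d$ tree, and so is no more accurate than that tree. We instead let each tree refine a common grid in its own, randomly chosen, directions.

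For $a\in\N_0^p$ write $|a|=\sum_ja_j$. Let $\mS_a$ be the space of functions that are constant on the cells of the grid with $2^{a_j}$ equal intervals in direction $j$. The intervals are closed on the right, and the first one contains $0$.

\begin{definition}[Grid forest]
A grid forest with $T$ trees and amplitude at most $B$ is a sum $g=\sum_{t=1}^Tg_t$ with $g_t\in\mS_{a_t}$ and $\|g_t\|_2\le B$. Its size is $N=\sum_t2^{|a_t|}$.
\end{definition}

Sums of anisotropic grids are familiar from sparse grid methods \citep{bungartz2004}, and \eqref{eq:energy} below is a Haar analogue of the tensorization inequality used by \citet{bizeul2025}. The new step is to cover the important Haar components with a prescribed number of grids.

\begin{lemma}\label{lem:approx}
Let $f_0\in\mH_p^\nu(L,B)$, $s\in\N_0$ and $0<\theta\le1/4$. There is a grid forest $g$ with $T$ trees and amplitude at most $B$ such that
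$$
N\le3T\,2^{sp}\e^{2\theta p}
\qquad\text{and}\qquad
\|f_0-g\|_2\le2L\Big(4^{-s}\,\frac{\log(1/\theta)}{\log(\e T)}\Big)^{\nu/2}.
$$
\end{lemma}

\begin{proof}
By scaling, take $L=1$. Put $\delta^2=4^{-s}\log(1/\theta)/\log(\e T)$ and $\lambda=\delta^{\nu-1}$. The function $h(x)=\min_y\{f_0(y)+\lambda\|x-y\|\}$ is $\lambda$-Lipschitz and satisfies $|h|\le B$. Moreover $0\le f_0-h\le\sup_{u\ge0}(u^\nu-\lambda u)\le\delta^\nu$. It remains to approximate $h$ within $\lambda\delta=\delta^\nu$.

Let $P_{j,l}$ be the operator that averages coordinate $j$ over dyadic intervals of length $2^{-s-l}$, for $l\ge0$, and let $P_{j,-1}=0$. For $b\in\N_0^p$ set $h_b=\prod_j(P_{j,b_j}-P_{j,b_j-1})h$. Then $h=\sum_bh_b$ is an orthogonal expansion, and $h_b\in\mS_{s\mathbf1+b}$. The Poincar\'e inequality on an interval gives
$$
\sum_{b:\,b_j>l}\|h_b\|_2^2=\|h-P_{j,l}h\|_2^2\le\pi^{-2}4^{-s-l}\|\partial_jh\|_2^2 .
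$$
Summing over $j$ and $l\ge0$ yields
\begin{equation}\label{eq:energy}
\sum_b|b|\,\|h_b\|_2^2\le\frac{4}{3\pi^2}\,4^{-s}\lambda^2\le\frac{4^{-s}\lambda^2}{7}.
\end{equation}

Draw independent variables $u_{tj}\in\N_0$ with $\P(u_{tj}\ge l)=\theta^l$, and let $a_t=s\mathbf1+u_t$. Assign $b$ to the first $t$ for which $b\le u_t$ coordinatewise, if there is one. Let $g_t$ be the sum of the $h_b$ assigned to $t$. Then $g_t\in\mS_{a_t}$, $\|g_t\|_2\le\|h\|_2\le B$, and
$$
\E\|h-g\|_2^2=\sum_{b\ne0}(1-\theta^{|b|})^T\|h_b\|_2^2 .
$$
Write $y=|b|\log(1/\theta)\ge1$ and $z=\log(\e T)$. We claim that $(1-\theta^{|b|})^T\le2y/z$. This is clear if $2y\ge z$. Otherwise $T\theta^{|b|}=\e^{z-y-1}\ge z-y\ge z/2$, so $(1-\theta^{|b|})^T\le1/(T\theta^{|b|})\le2/z$. The claim and \eqref{eq:energy} give $\E\|h-g\|_2^2\le\frac27\lambda^2\delta^2$.

Finally, $\E2^{u_{tj}}=(1-\theta)/(1-2\theta)\le1+2\theta$, so $\E N\le T2^{sp}\e^{2\theta p}$. By Markov's inequality, some realization has both $N$ and $\|h-g\|_2^2$ at most three times their means.
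\end{proof}

\section{Prior Concentration for BART}

The prior splits only at observed values. Because the loss sees only the design points, this causes no difficulty for any design.

\begin{lemma}\label{lem:mass}
Let $g$ be a grid forest with $T$ trees, size $N\le n$ and amplitude at most $B$. For every design,
$$
\Pi(\|f-g\|_n\le1/n)\ge\exp\{-CN(\log n+TB^2)\}.
$$
\end{lemma}

\begin{proof}
Write the grid of $g_t$ as a complete tree of depth $|a_t|\le\log_2n$ and process it from the root. If a split leaves all design points of the node on one side, skip it and pass to that side. Otherwise, lower the threshold to the largest value of the splitting coordinate among the node's points on the left. This gives an available rule that routes the points in the same way. Each final leaf holds exactly the design points of one cell, and we give it the value of $g_t$ on that cell. If only the root remains and it has an available rule, split it once and give both children its value.

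We obtain an ensemble $\widehat\mE$ with at most $2N$ leaves and heights $\hat\beta$ that reproduce $g$ on the design. The cells of a grid have equal volume, so $\|\hat\beta\|^2\le2\sum_t2^{|a_t|}\|g_t\|_2^2\le2NB^2$.

Each internal node contributes at least $\alpha_0\alpha^{\log_2n}/(np)\ge n^{-C}$ to the prior probability of $\widehat\mE$, and each leaf contributes at least $1-\alpha$. A uniform prior on $T$ contributes a factor of at least $1/n$. Given $\widehat\mE$, the $k$th height lies within $1/(nT)$ of $\hat\beta_k$ with probability at least $n^{-2}\e^{-T\hat\beta_k^2}$. If all heights do so, then $\|f-g\|_n\le1/n$. Multiplying these bounds proves the lemma.
\end{proof}

Lemmas \ref{lem:general} and \ref{lem:mass} and the triangle inequality give an oracle inequality.

\begin{corollary}\label{cor:oracle}
Let $g$ be as in Lemma \ref{lem:mass}. For every design and every $f_0$, the bound \eqref{eq:general} holds whenever
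$$
\eta^2\ge C'\Big(\|f_0-g\|_n^2+\frac{N(\log n+TB^2)}{n}+n^{-0.7}\log n\Big).
$$
\end{corollary}

\section{Posterior Concentration for BART}

We can now state the main result. The prior does not use $\nu$ or $L$, and any fixed number of trees is admissible because $A$ is arbitrary.

\begin{theorem}[Posterior concentration in growing dimension]\label{thm:main}
Assume $p\le n^A$ and $T\le\min\{\e^{Ap},n^{1/4}\}$. Let $f_0\in\mH_p^\nu(L,L\log^{1/2}n)$ with $0<\nu\le1$ and $L\ge1$. Set
$$
\varepsilon_n=\Big(\frac{\log n}{n}\Big)^{\nu/(2\nu+p)}\times
\begin{cases}
\Big(\dfrac{\log(\e+p/\log n)}{\log(\e T)}\Big)^{\nu/2}&\text{for a diffuse design,}\\[3mm]
p^{\nu/2}&\text{for an arbitrary fixed design.}
\end{cases}
$$
Then, for every $M\ge1$,
$$
\E_{f_0}\Pi\big(\|f-f_0\|_n>ML\varepsilon_n\mid\Yn\big)\le C/M^2+1/n .
$$
\end{theorem}

\begin{proof}
See Section 9.
\end{proof}

The fixed design case covers the setting of RS19 with no condition on the design. For $p\lesssim\log^{1/2}n$ its rate is never of larger order than theirs. If also $p\to\infty$, as in their theorem, it is smaller by a factor of at least $(\log n)^{1/4-o(1)}$. For $p\gtrsim\log\log n$, the factor $(\log n)^{\nu/(2\nu+p)}$ is bounded, and the rate matches Proposition \ref{prop:minimax}(b) whenever $\bar\varepsilon_{n,p}<1$. Some assumption on the design is therefore needed for the faster diffuse rate.

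\begin{remark}
The law of $(f(x_i))_{i\le n}$ under the prior is unchanged by strictly increasing maps of the coordinates. The diffuse rate thus also holds for independent $x_i$ with a common product law whose marginal densities are at least $1/A$ on $[0,1]$. Indeed, the quantile maps are $A$-Lipschitz, so composing $f_0$ with them multiplies $L$ by at most $A$.
\end{remark}

The diffuse rate improves as trees are added. The next theorem shows that this is a property of the posterior and not of our proof.

\begin{theorem}[Lower bounds for a given number of trees]\label{thm:lower}
Consider the uniform design and a deterministic $T\le n^{1/4}$. Suppose that either
\begin{itemize}
\item[(a)] $T\le p$ and $\delta_n=(\log n/n)^{\nu T/(2\nu T+p)}$, or
\item[(b)] $p\ge\log^3n$ and $\delta_n=\min\{1,\log p/\log(\e T)\}^{\nu/2}$.
\end{itemize}
Then there are $f_0=f_{0,n}\in\mH_p^\nu(1,1)$ such that $\E_{f_0}\Pi(\|f-f_0\|_n\le c\,\delta_n\mid\Yn)\to0$.
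\end{theorem}

\begin{proof}
See Section 10.
\end{proof}

For fixed $\nu$, call the posterior \emph{consistent} if it concentrates at some rate $\varepsilon_n\to0$, uniformly over $\mH_p^\nu(1,1)$.

\begin{corollary}\label{cor:phase}
Under the uniform design the following hold.
\begin{itemize}
\item[(i)] With $T=\min\{2^p,\lfloor n^{1/4}\rfloor\}$, the posterior concentrates at rate $(\log n)^{\nu/(2\nu+p)}\varepsilon^*_{n,p}$. For $p\gtrsim\log\log n$ this is the minimax rate $\varepsilon^*_{n,p}$. The posterior is consistent if $\log p=o(\log n)$, and otherwise no procedure is.
\item[(ii)] With $T$ fixed, the posterior is consistent if and only if $p=o(\log n)$.
\item[(iii)] For $p\ge\log^3n$ and any $T\le n^{1/4}$, the worst-case rate over $\mH_p^\nu(1,1)$ is exactly $\min\{1,\log p/\log(\e T)\}^{\nu/2}$. In particular, the posterior is consistent if and only if $\log T/\log p\to\infty$.
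\end{itemize}
\end{corollary}

\begin{proof}
(i) Here $\log(\e T)\asymp\min\{p,\log n\}$, so Theorem \ref{thm:main} gives the rate and Proposition \ref{prop:minimax}(a) its optimality. The rate tends to zero uniformly over $p\le\log n$. For $p>\log n$, both the rate and $\varepsilon^*_{n,p}$ are of order $(\log(\e+p/\log n)/\log n)^{\nu/2}$.

(ii) If $p=o(\log n)$, then $\varepsilon_n\to0$. If $p\gtrsim\log n$ along a subsequence, then $\delta_n$ in Theorem \ref{thm:lower}(a) is bounded away from zero along it.

(iii) Here $\varepsilon_n\asymp(\log p/\log(\e T))^{\nu/2}$, and Corollary \ref{cor:oracle} with $g=0$ also gives the rate $1$. Theorem \ref{thm:lower}(b) matches the smaller of the two.
\end{proof}

A prior on $T$ removes the need to know how many predictors are relevant.

\begin{corollary}\label{cor:sparse}
Let $T$ be uniform on $\{1,\dots,\lfloor n^{1/4}\rfloor\}$. Suppose that $f_0\in\mH_p^\nu(L,L\log^{1/2}n)$, $L\ge1$, depends on an unknown set of $q$ coordinates, on which the design is diffuse. Then the posterior concentrates at rate $L(\log n)^{\nu/(2\nu+q)}\varepsilon^*_{n,q}$.
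\end{corollary}

\begin{proof}
A grid forest in $q$ coordinates is a grid forest on $[0,1]^p$ with the same size and amplitude. Repeat Section 9 with $q$ in place of $p$ and with $\min\{2^q,\lfloor n^{1/4}\rfloor\}$ trees.
\end{proof}

\section{Discussion}

For $\nu\le1$ and fixed dimension, one tree already attains the minimax rate up to a logarithm, so earlier bounds for these classes could not distinguish a forest from a tree. In growing dimension the two separate. A bounded ensemble fails at $p\asymp\log n$, while a large one succeeds wherever any method does. For $p\ge\log^3n$, reaching a small worst-case error $\varepsilon$ takes $\log T\asymp\varepsilon^{-2/\nu}\log p$.

Several questions remain. For $p<\log^3n$, our lower bounds match \eqref{eq:rate} (capped at one) when $T=1$, and when $\log T\asymp\min\{p,\log n\}$ and $p\gtrsim\log\log n$. We have not matched it for intermediate $T$. Like RS19, we use the geometric split probability \eqref{eq:split}, a known noise variance and the empirical norm. The polynomial split probability of \citet{chipman2010} is not covered by Lemma \ref{lem:tail}. Strongly dependent predictors are covered only by the fixed design rate. Finally, the results concern the posterior itself, and not the time needed to sample from it.

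\section{Proof of Theorem \ref{thm:main}}

Put
$$
\rho=\Big(\frac{\log n}{n}\Big)^{1/(2\nu+p)},\qquad
\theta=\min\Big\{\frac14,\frac{\log n}{16p}\Big\},\qquad
W=T^3\e^{2\theta p}.
$$
Then $\rho^{-p}\log n=n\rho^{2\nu}$, $\log(1/\theta)\le4\log(\e+p/\log n)$ and $W\le\min\{\e^{(3A+1)p},n^{7/8}\}$.

We first check that $W\le\rho^{-p}$. For $p\ge18$ we have $\rho^{-p}\ge(n/\log n)^{0.9}\ge n^{7/8}$. For $p<18$, $W$ is bounded while $\rho^{-p}\ge(n/\log n)^{1/3}$. We may therefore let $s\ge0$ be the largest integer with $W2^{sp}\le\rho^{-p}$. By maximality,
\begin{equation}\label{eq:mesh}
2^{-s}\le2W^{1/p}\rho\le2\e^{3A+1}\rho .
\end{equation}

For a diffuse design, take $g$ from Lemma \ref{lem:approx}. It does not depend on the design, so by \eqref{eq:mesh},
$$
\E\|f_0-g\|_n^2\le A\|f_0-g\|_2^2\le CL^2\varepsilon_n^2 .
$$
For a fixed design, let $g_1\in\mS_{s\mathbf1}$ consist of the cell averages of $f_0$, and let $g_t=0\in\mS_0$ for $t>1$. Then $\|f_0-g\|_\infty\le L(\sqrt p\,2^{-s})^\nu\le CL\varepsilon_n$.

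In both cases $g$ has amplitude at most $B=L\log^{1/2}n$ and size
$$
N\le3T2^{sp}\e^{2\theta p}\le3\rho^{-p}/T^2\le n .
$$
In both cases $\varepsilon_n^2\ge\rho^{2\nu}/\log(\e T)$. This is at least $\rho^{2\nu}/T$, and also at least $n^{-2/3}/\log n$. Hence
$$
\frac{N(\log n+TB^2)}{n}\le\frac{6L^2\rho^{2\nu}}{T}\le6L^2\varepsilon_n^2,
\qquad n^{-0.7}\log n\le\varepsilon_n^2 .
$$
Conditionally on the design, Corollary \ref{cor:oracle} thus applies with $\eta^2=C'(\|f_0-g\|_n^2+7L^2\varepsilon_n^2)$. Since $\E\eta^2\le C''L^2\varepsilon_n^2$, Markov's inequality bounds $\P(C\eta>ML\varepsilon_n)$ by a constant multiple of $M^{-2}$. Together with \eqref{eq:general}, this proves the theorem. \qed

\section{Proof of Theorem \ref{thm:lower}}

We combine a posterior bound on the number of leaves with a bound on what such forests can approximate. \citet{heo2026} follow the same general plan for rotated functions. In this section, forests may have arbitrary real thresholds and heights. For a probability measure $\mu$ on $[0,1]^p$ let
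$$
\dd_\mu(f,g)=\int\min\{1,|f-g|\}\,d\mu ,
$$
and write $\dd$ when $\mu$ is Lebesgue measure. We use twice the standard fact that $m$ affine inequalities in $k$ real variables have at most $(m+1)^k$ patterns of truth values.

\subsection{From Approximation to the Posterior}

\begin{lemma}\label{lem:transfer}
There are $c_0,C_0>0$ with the following property. Let $n^{-0.34}\le\delta\le c_0$ and $|F|\le6$. Suppose that $\dd(F,g)\ge1/32$ for every forest $g$ with $T$ trees and at most $\bar K=\lfloor C_0n\delta^2/\log n\rfloor$ leaves. Then, under the uniform design and with $f_0=\delta F$,
$$
\E_{f_0}\Pi(\|f-f_0\|_n\le\delta/1000\mid\Yn)\to0 .
$$
\end{lemma}

\begin{proof}
Apply Corollary \ref{cor:oracle} to the zero grid forest, which has size $T$, with $\eta$ a constant multiple of $\delta$. For $C_0$ large it gives $\E_{f_0}\Pi(K>\bar K\mid\Yn)\le1/n$.

For $g$ as in the statement, the set $U_g=\{|g-F|>1/64\}$ has measure at least $1/64$. These forests route any $2n$ given points to their leaves in at most $(p(2n+1)+2)^{2\bar K}$ ways. Given the routing, membership of the points in $U_g$ is decided by $4n$ affine inequalities in the heights. So the sets $U_g$ cut out at most $\e^{Cn\delta^2}$ subsets of any $2n$ points. By the inequality of \citet{vapnik1971}, the probability that the empirical and Lebesgue measures of some $U_g$ differ by more than $u=1/128$ is at most $4\e^{Cn\delta^2}\e^{-nu^2/8}$. This tends to zero if $c_0$ is small. Outside that event, every such $g$ satisfies $\|g-F\|_n\ge1/(64\sqrt{128})>1/1000$. Take $g=f/\delta$.
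\end{proof}

\subsection{Part (a): A Plane Wave}

Let $S(x)=p^{-1/2}\sum_jx_j$, $\omega=28(n/\log n)^{T/(2\nu T+p)}$ and $F=\cos(\omega S)$. Take $\delta=c\,\delta_n$ with $c=\min\{c_0,1/56,C_0^{-1/2}\}$. The H\"older constant of $\delta F$ is at most $2\delta\omega^\nu\le1$. Since $T\le p$, we have $\delta\ge cn^{-1/3}\ge n^{-0.34}$. Also $\bar K\le(n/\log n)^{p/(2\nu T+p)}$, so $\bar K^{T/p}\le\omega/28$.

A forest $g$ with at most $\bar K$ leaves is constant on each box of a partition into at most $\bar K^T$ boxes. The boxes of volume $v\ge\bar K^{-T}/2$ cover at least half of the cube, and they satisfy $\omega v^{1/p}\ge14$. Let $x$ be uniform on such a box, with side lengths $l_j$. We use $(\sin u/u)^2\le(1+u^2/3)^{-1}$ and the inequality of arithmetic and geometric means. For $w\ge\omega$ they give
$$
|\E\e^{iwS(x)}|^2\le\prod_j\Big(1+\frac{w^2l_j^2}{12p}\Big)^{-1}\le\frac{12}{\omega^2v^{2/p}}\le\frac1{16}.
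$$
Using this with $w=\omega$ and $w=2\omega$, we find that the variance of $F$ on the box is at least $\frac12-\frac18-\frac1{16}>\frac14$. Let $\bar g$ be $g$ clipped to $[-1,1]$. Then $\|\bar g-F\|_2^2\ge1/8$, while $(\bar g-F)^2\le4\min\{1,|g-F|\}$. So $\dd(F,g)\ge1/32$, and Lemma \ref{lem:transfer} applies. \qed

\subsection{Random H\"older Functions}

Part (b) needs a less structured function. In the spirit of the entropy bounds of \citet{bizeul2025}, we take a random function of low frequency and modify it to be Lipschitz. Let $\Lambda\subset\R^p$ be a finite set of vectors of length at most $R$, where $R\ge1$. With a standard Gaussian vector $\xi=(\xi_\omega,\xi'_\omega)_{\omega\in\Lambda}$, put
\begin{equation}\label{eq:field}
G(x)=|\Lambda|^{-1/2}\sum_{\omega\in\Lambda}\big(\xi_\omega\cos\langle\omega,x\rangle+\xi'_\omega\sin\langle\omega,x\rangle\big).
\end{equation}

\begin{lemma}\label{lem:field}
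(i) There is a function $F$, determined by $\xi$, such that $|F|\le6$, $F/(24R^\nu)\in\mH_p^\nu(1,1)$ and $\P(F(x)\ne G(x))\le1/27$ for every $x$.

(ii) Let $\lambda_\mu$ be the largest eigenvalue of the covariance operator of $G$ on $L^2(\mu)$. For every fixed function $h$, we have $\P(\dd_\mu(G,h)\le1/2)\le\exp\{-1/(200\lambda_\mu)\}$.
\end{lemma}

\begin{proof}
(i) Let $H^2=\sum_{l\ge0}(2R)^{-2l}\|\nabla^lG\|^2$, where $\|\nabla^lG\|$ is the Euclidean norm of the array of all $l$th derivatives. This series and its termwise gradient converge uniformly in $x$. Since $\E\|\nabla^lG(x)\|^2\le R^{2l}$, we have $\E H(x)^2\le4/3$. Clearly $|G|\le H$ and $\|\nabla G\|\le2RH$. By the Cauchy--Schwarz inequality,
$$
\|\nabla H^2\|\le2\sum_l(2R)^{-2l}\|\nabla^lG\|\,\|\nabla^{l+1}G\|\le4RH^2,
$$
so $\|\nabla H\|\le2RH$ where $H>0$. Set $F=G/\max\{1,H/6\}$. Then $|F|\le6$, and $F$ is locally Lipschitz with $\|\nabla F\|\le24R$ almost everywhere. Hence
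$$
|F(x)-F(y)|\le\min\{12,24R\|x-y\|\}\le24R^\nu\|x-y\|^\nu .
$$
Finally, $\P(F(x)\ne G(x))\le\P(H(x)>6)\le1/27$.

(ii) Each $G(x)$ is standard normal, so $\E\dd_\mu(G,h)\ge\int_0^1(1-0.8u)\,du=0.6$. The map $\xi\mapsto\dd_\mu(G,h)$ is $\sqrt{\lambda_\mu}$-Lipschitz. The Gaussian concentration inequality gives the claim.
\end{proof}

\subsection{Part (b): Restriction to a Random Cube}

We construct a random discrete cube on which any given forest is, with high probability, a polynomial of low degree. A suitable $F$ will remain far from all such polynomials. Simplification by random restriction is a classical device in circuit complexity \citep{furst1984}. The restriction below changes few coordinates, which the trees rarely notice, but moves those in each block in a common direction, which changes $F$ substantially.

Let $k=k_0+\lceil8\log T/\log p\rceil$, where $k_0\ge1$ is a universal integer chosen in Step 3. Put $r=100k$ and $m=\lfloor p/r\rfloor$. Since $p\ge\log^3n$, we have $r=o(\log n)$. Thus $2^r\le n$ and $m\ge p/(2r)\ge2$. Fix $r$ disjoint blocks of $m$ coordinates each.

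\medskip\noindent\emph{Step 1: the cube.}
To \emph{flip} a coordinate is to change its first binary digit, which moves it by $\pm1/2$. Draw $x$ uniformly from $[0,1]^p$, and let $w_j$ be the number of coordinates in block $j$ with first digit $1$. Independently for each $j$, choose a set $I_j$ of $|m-2w_j|$ coordinates uniformly among those of block $j$ that carry its majority digit. For $\tau\in\{0,1\}^r$, let $x^\tau$ be $x$ with $I_j$ flipped whenever $\tau_j=1$. Let $Q=2^{-r}\sum_\tau\delta_{x^\tau}$.

Flipping $I_j$ turns $w_j$ into $m-w_j$. Afterwards $I_j$ again carries the majority digit, and the majority has the same size. So $(x^\tau,I_1,\dots,I_r)$ has the same law for every $\tau$. In particular each $x^\tau$ is uniform, and $\E\,\dd_Q=\dd$.

Let $\mP_Q$ be the space of functions $h$ on the support of $Q$ for which $\tau\mapsto h(x^\tau)$ is a polynomial of degree less than $k$. Its dimension is at most $(\e r/k)^k\le\e^{0.06r}$.

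\medskip\noindent\emph{Step 2: forests have low degree.}
We show that, uniformly over forests $g$ with $T$ trees and at most $n$ leaves,
\begin{equation}\label{eq:degree}
\P(g\notin\mP_Q)\to0 .
\end{equation}
Call a coordinate \emph{sensitive} for tree $t$ at $x$ if flipping it takes $x$ out of its leaf. Let $\sigma_t(x)$ be the number of such coordinates. Condition on $x$ lying in a leaf with side lengths $l_i>0$. The coordinates are then independent. Since flipping preserves Lebesgue measure, coordinate $i$ is sensitive with probability at most $(1-l_i)/l_i$. The conditional mean of $2^{\sigma_t(x)}$ is therefore at most $\prod_il_i^{-1}$, the reciprocal of the volume of the leaf. Summing over leaves and trees gives $\sum_t\E2^{\sigma_t(x)}\le n$. By Markov's and Hoeffding's inequalities, the bounds
\begin{equation}\label{eq:typical}
\sigma_t(x^\tau)\le3\log_2n\quad\text{for all }t,\tau,
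\qquad
|m-2w_j|\le\sqrt m\log p\quad\text{for all }j
\end{equation}
fail with probability at most $2^rn^{-2}+2r\e^{-(\log p)^2/2}=o(1)$.

Fix $t$ and $\tau$, and condition on a value of $x^\tau$ that satisfies the corresponding bounds in \eqref{eq:typical}. Say that $j$ is \emph{hit} if $I_j$ contains a coordinate sensitive for tree $t$ at $x^\tau$. These $r$ events are independent. Each majority has at least $m/2$ elements, so their probabilities sum to at most $\gamma=6\log_2n\log p/\sqrt m$. The probability of $k$ or more hits is at most $\gamma^k/k!\le(\e\gamma/k)^k$. Since $mk\ge p/200$ and $\log n\le p^{1/3}$,
$$
\e\gamma/k\le Cp^{-1/6}\log p\le2^{-100}p^{-1/8}.
$$
Take a union bound over the $2^{100k}T$ pairs $(t,\tau)$. Outside an event of probability $Tp^{-k/8}+o(1)\le p^{-1/8}+o(1)$, every pair has fewer than $k$ hits.

Leaves are boxes and the sets $I_j$ are disjoint. So the vertices sharing the leaf of $x^\tau$ in tree $t$ form a subcube of $\{0,1\}^r$, whose fixed directions are exactly those that are hit. Its indicator has degree less than $k$. The forest is a linear combination of these indicators, which proves \eqref{eq:degree}.

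\medskip\noindent\emph{Step 3: a function far from low degree.}
Let $v_j$ be $2/\sqrt m$ times the indicator vector of block $j$. In \eqref{eq:field} take $\Lambda=\{\pm v_1\pm\dots\pm v_r\}$ and $R=2\sqrt r$, with $\xi$ independent of the cube. The covariance of $G$ is $\prod_j\cos\langle v_j,x-y\rangle$. Flipping $I_j$ changes $\langle v_j,x\rangle$ by $\Delta_j=(m-2w_j)/\sqrt m$. The covariance matrix of $(G(x^\tau))_\tau$ is thus a Kronecker product of $2\times2$ matrices with unit diagonal and off-diagonal entries $\cos\Delta_j$. Hence
$$
\lambda_Q=\prod_{j=1}^r\frac{1+|\cos\Delta_j|}{2}.
$$
The $\Delta_j$ are independent, and $\E\cos^2\Delta_j=\frac12+\frac12\cos^m(2/\sqrt m)\le\frac12(1+\e^{-2})<0.64$. So $\E\lambda_Q\le0.9^r\le\e^{-0.1r}$, and $\lambda_Q\le10\e^{-0.1r}$ with probability at least $0.9$.

Condition on such a cube. For $h\in\mP_Q$, let $\tilde h$ be $h$ clipped to $[-6,6]$ and rounded down to a multiple of $1/8$. It is determined by at most $96\cdot2^r$ affine inequalities on $\mP_Q$. By Lemma \ref{lem:field}(ii), the probability that $\dd_Q(G,\tilde h)\le1/2$ for some $h\in\mP_Q$ is at most
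$$
\exp\big\{\e^{0.06r}\log(97\cdot2^r)-\e^{0.1r}/2000\big\}.
$$
We choose $k_0$ so that this is at most $0.1$ for all $r\ge100k_0$.

Let $F$ be given by Lemma \ref{lem:field}(i). Since $|F|\le6$,
$$
\dd_Q(G,\tilde h)\le\dd_Q(F,h)+\tfrac18+Q(F\ne G).
$$
Averaging over both $\xi$ and the cube, we get
$$
\E\inf_{h\in\mP_Q}\dd_Q(F,h)\ge0.8\cdot\tfrac38-\tfrac1{27}>\tfrac14 .
$$
Fix a value of $\xi$ for which the average over the cube exceeds $1/4$.

\medskip\noindent\emph{Step 4: conclusion.}
For this $F$, every forest $g$ with $T$ trees and at most $n$ leaves satisfies, by \eqref{eq:degree},
$$
\dd(F,g)=\E\,\dd_Q(F,g)\ge\tfrac14-\P(g\notin\mP_Q)\ge\tfrac1{32}.
$$
Moreover $R^2=400k\le C\max\{1,\log(\e T)/\log p\}$. So $\delta F\in\mH_p^\nu(1,1)$ for $\delta=c\,\delta_n$ with $c$ small. As $\delta\ge c\log^{-1/2}n$ and $\bar K\le n$, Lemma \ref{lem:transfer} completes the proof. \qed

\section{Proof of Proposition \ref{prop:minimax}}

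We use Fano's inequality in the following form \citep[Chapter 2]{tsybakov2009}. If $J\to\infty$ laws have pairwise Kullback--Leibler divergences at most $\frac14\log J$, then every test among them has average error probability at least $3/4-o(1)$. Given the design, the divergence between $f$ and $f'$ is $n\|f-f'\|_n^2/2$.

\medskip\noindent(a) Write $\varepsilon^*=\varepsilon^*_{n,p}$, and note that $\varepsilon^*\le C$ and $n\varepsilon^{*2}\to\infty$. We first choose $\Lambda\subset2\pi\N_0^p\setminus\{0\}$ so that
\begin{equation}\label{eq:freq}
\varepsilon^*\le CR^{-\nu}\qquad\text{and}\qquad n\varepsilon^{*2}\le C|\Lambda| .
\end{equation}
If $p\le8\log n$, take $\Lambda=2\pi\{1,\dots,m\}^p$ with $m=\lceil n^{1/(2\nu+p)}\rceil$. Then $R=2\pi m\sqrt p$ and $|\Lambda|\ge n^{p/(2\nu+p)}$. If $y=p/\log n>8$, take $2\pi$ times the binary vectors with exactly $k=\lceil\log n/\log y\rceil\le\log n$ ones. Then $R=2\pi\sqrt k$, $k\le(1+A)\log n/\log y$ and $|\Lambda|\ge(p/k)^k\ge y^k\ge n$. In both cases \eqref{eq:freq} holds.

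For Lebesgue measure the terms of \eqref{eq:field} are orthogonal, so $\lambda_\mu=1/(2|\Lambda|)$. By Lemma \ref{lem:field}, the set $\{F\ne G\}$ has measure at most $1/8$ with probability greater than $1/2$, while any $\dd$-ball of radius $1/2$ contains $G$ with probability at most $\e^{-|\Lambda|/100}$. Selecting realizations greedily, we obtain at least $\frac12\e^{|\Lambda|/100}$ functions $F$ at mutual $\dd$-distance at least $1/4$.

Keep $J=\lceil\exp(c_1n\varepsilon^{*2})\rceil$ of them, with $c_1$ small. By Hoeffding's inequality, all their mutual $\|\cdot\|_n$-distances are at least $1/8$ outside an event of probability $J^2\e^{-n/32}\to0$. Multiply them by $\delta=c_2\varepsilon^*$. For $c_2$ small, the resulting functions lie in $\mH_p^\nu(1,1)$ by \eqref{eq:freq}, and their divergences are at most $72n\delta^2\le\frac14\log J$. Fano's inequality, applied conditionally on the design, proves (a).

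\medskip\noindent(b) Let $N=\lceil n\bar\varepsilon_{n,p}^2\rceil$, so that $n^{1/3}\le N\le\min\{n,2p\,n^{p/(2\nu+p)}\}$. The Euclidean unit ball has volume at most $(5/\sqrt p)^p$. A greedy choice therefore gives $z_1,\dots,z_N\in[0,1]^p$ at mutual distance at least
$$
\sqrt p\,N^{-1/p}/5\ge\sqrt p\,n^{-1/(2\nu+p)}/10 .
$$
Let the design use each $z_l$ at least $\lfloor n/N\rfloor\ge n/(2N)$ times. For $\delta=c\,\bar\varepsilon_{n,p}$ with $c\le1/10$ and for $\tau\in\{0,1\}^N$, the function $f_\tau(x)=\max_l\tau_l(\delta-\|x-z_l\|^\nu)_+$ lies in $\mH_p^\nu(1,1)$ and equals $\delta\tau_l$ at $z_l$. The Varshamov--Gilbert bound provides at least $2^{N/8}$ vectors $\tau$ at mutual Hamming distance at least $N/8$. The corresponding functions are $\delta/4$-separated in $\|\cdot\|_n$, and their divergences are at most $c^2N/2$. For $c$ small, Fano's inequality proves (b). \qed

\end{document}
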